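# LINEAR CONVERGENCE OF DECENTRALIZED FEDAVG ON ARBITRARY NETWORKS: A HELLINGER THRESHOLD IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Averaging (FedAvg) converges linearly on smooth interpolating problems that satisfy the Polyak-Łojasiewicz (PL) inequality. With $T$ local updates, the known guarantees are $\mathcal O(T^{3/2}\log(1/\epsilon))$ rounds in the *Server* setting and $\mathcal O(T^2\log(1/\epsilon))$ rounds in the *Decentralized* setting. The latter needs a symmetric, doubly stochastic mixing matrix and was conjectured to extend to general networks. We determine when it does. Let $\kappa$ be the condition number, and let $d_H$ be the Hellinger distance between the network's stationary distribution and the uniform distribution. For every primitive row-stochastic mixing matrix, FedAvg converges linearly if $\kappa d_H^2$ is below an absolute constant. If $\kappa d_H^2$ exceeds another absolute constant, FedAvg can stall however small the step size is. Below the threshold, our round complexity does not grow with $T$ and needs no local PL inequality. Its leading term is $\kappa^{3/2}\Gamma\log(1/\epsilon)$, where the network constant $\Gamma$ can be polynomially smaller than the inverse spectral gap. We prove a matching lower bound for this term.

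## 1 INTRODUCTION

In federated learning, $N\ge2$ clients cooperate to solve the `FL Problem:`
$$\min_{w\in\mathbb R^d}\ \Phi(w):=\frac1N\sum_{k=1}^N\Phi_k(w),$$
where $\Phi_k=\mathbb E_j\Phi_{k,j}$ averages the sample losses of client $k$. FedAvg (McMahan et al., 2017) alternates $T$ local SGD steps with one round of model averaging. Overparameterized models fit all samples at once, and centralized SGD then converges linearly under the PL inequality (Bassily et al., 2018).

Our starting point is the paper of Anonymous, cited below as [A]; see also Maralappanavar et al. (2025). It proves linear convergence of FedAvg when $\Phi$ and all the $\Phi_k$ are PL. Its decentralized theorem assumes a symmetric, doubly stochastic mixing matrix, and its Section 3.1 conjectures an extension to general matrices. The question matters because plain averaging over neighbors is typically not doubly stochastic on an irregular graph. One might expect the weights to be harmless, since all clients share a minimizer. We show that they are harmless only up to a threshold. Our contributions are the following.

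- We introduce an imbalance measure $\Delta\in[d_H^2,6d_H^2]$ and prove linear convergence whenever $\kappa\Delta<1$, on directed and undirected networks (Theorems 1 and 2).
- On **every** network, FedAvg can stall once $\kappa\Delta$ exceeds an absolute constant, even under all the assumptions of [A] on the losses. The constant $1$ in our condition cannot be increased (Theorem 3). Thus the conjecture of [A] holds precisely for doubly stochastic matrices.
- We remove the factors $T^{3/2}$ and $T^2$, and we replace the inverse spectral gap in the leading term by a constant $\Gamma$. For large $\kappa$, no constant step size improves this term (Theorem 4).

**Related Work:** The strongest comparable rate we know of is implicit in Koloskova et al. (2020, Theorem 2). With exact gradients and symmetric mixing, their non-convex bound and the PL inequality halve the loss in $\mathcal O(\kappa^{3/2}\tau)$ rounds, where $\tau$ is the inverse spectral gap. In that case, the exponent $3/2$ and the independence of $T$ are therefore due to them. Qin et al. (2024) treat the server setting under strong growth, and Wu et al. (2024) treat networks under small second-order heterogeneity. Novoselov et al. (2026) give minimax rates for convex interpolation. Bai et al. (2024) give lower bounds for general decentralized methods under the PL inequality.

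Row-stochastic mixing is known to optimize a reweighted objective (Sayed, 2014). Wang et al. (2020) bound the error caused by such a reweighting through a $\chi^2$ divergence. Liang et al. (2025) study modified algorithms that correct the weights, whereas we leave FedAvg unchanged. The pseudo-inverse of $I-P$ appears in the strongly convex bias expansion of Versini et al. (2026), and Takezawa et al. (2026) refine rates using the whole spectrum. Our $\Gamma$ is an $L^2\to L^1$ variant of the relaxation time of Chatterjee (2023).

Table 1: Rounds per constant-factor decrease of the loss, with exact gradients. Here (s) is *Server* and (d) is *Decentralized*. The rows for [A] show only the dependence on $T$.

| RESULT | ROUNDS | MIXING | NEEDS LOCAL PL |
|---|---|---|---|
| [A] (s) | $\mathcal O(T^{3/2})$ | uniform | yes |
| [A] (d) | $\mathcal O(T^2)$ | symmetric | yes |
| Koloskova et al. (2020), implied (d) | $\mathcal O(\kappa^{3/2}\tau)$ | symmetric | no |
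| Corollary 2 (d) | $\mathcal O(\kappa^{3/2}\Gamma+\kappa\tau)$ | doubly stochastic | no |
| Theorem 2 (d) | finite and explicit | any with $\kappa\Delta<1$ | no |

## 2 *Server* FEDAVG

We allow the server to use any positive weights $\pi_1,\dots,\pi_N$ with sum one. Round $r$ of **Algorithm 1** has three steps.

1. `Broadcast`: Every client sets $w_k^{r,0}=\underline w^r$, where $\underline w^0=w^0$.
2. `Local updates`: For $t=0,\dots,T-1$, client $k$ draws a batch $\mathcal B_k^{r,t}$ of size $b$ and sets $w_k^{r,t+1}=w_k^{r,t}-\frac\eta b\sum_{j\in\mathcal B_k^{r,t}}\nabla\Phi_{k,j}(w_k^{r,t})$.
3. `Aggregation`: The server sets $\underline w^{r+1}=\sum_k\pi_kw_k^{r,T}$.

### 2.1 ASSUMPTIONS

We write $|\cdot|$ for the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1** *(Interpolation).* The sample losses are nonnegative and have a common zero.

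**Assumption 2** *(PL inequality).* For some $\mu>0$ and all $w$, $|\nabla\Phi(w)|^2\ge2\mu\Phi(w)$.

**Assumption 3** *(Smoothness).* Each $\Phi_k$ is $L$-smooth and each $\Phi_{k,j}$ is $\ell$-smooth, where $\mu\le L\le\ell$.

**Assumption 4** *(Sampling).* Samples are drawn independently across batch entries, steps and clients. They give unbiased estimates of $\Phi_k$ and $\nabla\Phi_k$.

We use the parameters
$$\kappa=\frac L\mu,\qquad \sigma^2=\frac{\ell}{LbT},\qquad \omega=\frac{\max_k\pi_k}{\min_k\pi_k}.$$
With exact gradients, all results hold with $\sigma=0$.

**Definition 1** *(Imbalance).* Let $f(x)=x^2$ for $|x|\le1$ and $f(x)=2|x|-1$ otherwise. Define
$$\Delta=\frac1N\sum_kf(N\pi_k-1),\qquad \delta=\frac{1-\kappa\Delta}2 .$$

With $d_H^2=\sum_k(\sqrt{\pi_k}-N^{-1/2})^2$, Lemma 1 shows that $d_H^2\le\Delta\le6d_H^2$.

### 2.2 CONVERGENCE OF *Server* FEDAVG

**Theorem 1.** *Let Assumptions 1–4 hold and let $\kappa\Delta<1$. If*
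$$\eta\le\frac{\delta}{1200\,\omega^2LT\big(\sqrt\kappa(1+\sigma)+\kappa\sigma^2/N\big)},$$
*then Algorithm 1 satisfies $\mathbb E\Phi(\underline w^r)\le(1-\delta\mu\eta T/2)^r\,\Phi(w^0)$ for all $r$.*

**Corollary 1.** *With uniform weights, $bT\ge\ell/L$ and the largest step size above, $\mathbb E\Phi(\underline w^R)\le\epsilon$ holds for*
$$R=\mathcal O\Big(\Big(\kappa^{3/2}+\frac{\kappa^2\ell}{LNbT}\Big)\log\frac{\Phi(w^0)}\epsilon\Big).$$

**Effect of Local Updates:** The bound is nonincreasing in $T$, and its stochastic term has a linear speedup in $N$, $b$ and $T$. By Theorem 4, the term $\kappa^{3/2}$ cannot be removed. Theorem 1 is a special case of the network result that follows.

## 3 *Decentralized* FEDAVG

The clients now communicate through a mixing matrix $P=[p_{k,i}]$. **Algorithm 2** has the following steps.

1. `Initialization`: Every client starts from $w_k^0=w^0$.
2. `Local updates`: In round $r$, client $k$ takes $T$ local steps from $w_k^{r,0}=w_k^r$, as in Algorithm 1.
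3. `Aggregation`: Client $k$ sets $w_k^{r+1}=\sum_ip_{k,i}w_i^{r,T}$.

### 3.1 CONVERGENCE OF *Decentralized* FEDAVG

**Assumption 5.** $P$ is nonnegative, $P\mathbf 1=\mathbf 1$, and the directed graph of $P$ is strongly connected and aperiodic.

Let $\pi$ be the stationary distribution of $P$. Put $\Pi=\mathbf 1\pi^\top$ and $\underline w^r=\sum_k\pi_kw_k^r$. We use two further network constants:
$$\tau=\sum_{s\ge0}\|P^s-\Pi\|_{op},\qquad \Gamma=1+\max_{y\in\mathbb R^N\setminus\mathbb R\mathbf 1}\frac{\sum_k\pi_k|y_k-\pi^\top y|}{\big(\frac1N\sum_k(y-Py)_k^2\big)^{1/2}}.$$
If $P$ is normal, for example symmetric, then $\tau=1/(1-\lambda)$, where $\lambda$ is the second largest eigenvalue modulus. If $P$ is doubly stochastic, then $\Gamma\le1+\tau$, because $y-\Pi y=\sum_s(P^s-\Pi)(y-Py)$.

**Theorem 2.** *Let Assumptions 1–5 hold and let $\kappa\Delta<1$. Define*
$$B=\omega\big((1+\sigma)\Gamma+\sigma\sqrt\tau\big),\qquad \Lambda=\tau+\frac{\sqrt\kappa B}{\delta}+\frac{\omega^2\kappa\sigma^2}{\delta N}.$$
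*If $\eta\le1/(300LT\Lambda)$, then Algorithm 2 satisfies, for all $r$,*
$$\mathbb E\Phi(\underline w^r)\le\Big(1-\frac{\delta\mu\eta T}2\Big)^r\Phi(w^0).$$
*Moreover, $\frac1N\sum_k\mathbb E\Phi(w_k^r)$ is at most four times this bound.*

**Corollary 2.** *With the largest step size above, Algorithm 2 reaches accuracy $\epsilon$ in $\mathcal O(\kappa\Lambda\delta^{-1}\log(\Phi(w^0)/\epsilon))$ rounds. For doubly stochastic $P$, this is*
$$\mathcal O\Big(\Big[\kappa^{3/2}\Gamma+\kappa\tau+\kappa^{3/2}\sigma(\Gamma+\sqrt\tau)+\frac{\kappa^2\sigma^2}N\Big]\log\frac{\Phi(w^0)}\epsilon\Big).$$

Unlike in [A, Theorem 2], the step size does not depend on the number of rounds.

### 3.2 LIMITS OF *Decentralized* FEDAVG

Given $L$ and $\mu$, an *instance* is a family of losses on $\mathbb R^2$, with one sample per client, that satisfies Assumptions 1–4. We also require each $\Phi_k$ to be PL with some positive constant, so that all the assumptions of [A] on the losses hold. FedAvg *stalls* if, for some $w^0$, all the values $\Phi(\underline w^r)$ and $\Phi(w_k^r)$ are bounded away from zero.

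**Theorem 3.** *There is an absolute constant $C$ such that the following hold under Assumption 5.*

*(a) If $\kappa\Delta\ge C$, there are an instance and $h_0>0$ such that FedAvg stalls for all $T\ge1$ and all $0<\eta\le h_0/T$.*

*(b) If $\kappa\Delta\ge C$ and $N\ge10$, then for every $T\ge2$ and every $\eta>0$, FedAvg stalls on some instance.*

*(c) For every $\varepsilon>0$, there are $N$, $\pi$ and $\kappa$ with $\kappa\Delta\le1+\varepsilon$ such that the conclusion of (a) holds for every $P$ with stationary distribution $\pi$.*

Since $\Delta=0$ exactly when $P$ is doubly stochastic, these are the only matrices for which small steps give linear convergence at every condition number.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let Assumption 5 hold, and let $N\ge10$, $T\ge2$, $\kappa\ge CN$ and $\kappa\Delta<1$. For every $\eta>0$, there are an instance and $w^0$ for which any accuracy $\epsilon<\Phi(w^0)/(2\kappa)$ takes at least*
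$$C^{-1}\kappa^{3/2}\,\Gamma\,\log(\Phi(w^0)/\epsilon)$$
*rounds. With $\Gamma$ replaced by $1$, the bound holds for all $\kappa\ge C$.*

**Corollary 3.** *In the setting of Theorem 4, suppose that $\kappa\Delta\le\frac12$, $\kappa\ge(\tau/\Gamma)^2$ and $\sigma^2\le\min\{1,\Gamma^2/\tau,N\Gamma/\sqrt\kappa\}$. Then the worst-case round complexity under the best constant step size is $\Theta(\kappa^{3/2}\Gamma\log(\Phi(w^0)/\epsilon))$.*

Indeed, $N\Delta\le1/4$ here, so $\omega\le3$ and $\Lambda=\mathcal O(\sqrt\kappa\,\Gamma)$. The condition on $\sigma$ holds once $bT$ is large.

**Effect of Network Topology:** Suppose each client averages uniformly over itself and its neighbors, so that $\pi_k$ is proportional to the size of its neighborhood. Take a ring and join one client to $D\le N/2$ further clients. Then $\Delta\asymp D/N$, and the critical condition number has order $N/D$. The $\chi^2$ divergence has order $D^2/N$, so it would misplace the threshold by a factor $D$.

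For doubly stochastic matrices, $\Gamma$ separates networks with comparable spectral gaps. Let $S$ be the cyclic shift, let $\xi$ be the unit vector along $e_1-\mathbf 1/N$, and let $0<p\le1$.

| NETWORK | $P$ | $\tau$ | $\Gamma$ |
|---|---|---|---|
| Undirected ring | $(2I+S+S^\top)/4$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| Directed ring | $(I+S)/2$ | $\Theta(N^2)$ | $\Theta(N)$ |
| One weakly linked client | $\Pi+(1-p)\xi\xi^\top$ | $1/p$ | $\Theta(1+1/(p\sqrt N))$ |

These values follow by diagonalizing $P$ and testing $y_k=\cos(2\pi k/N)$ or $y=\xi$. In the regime of Corollary 3, the directed ring is therefore faster than the undirected ring by a factor of order $N$.

**Proof Sketch and Challenges:** The average model follows the gradient of $\sum_k\pi_k\Phi_k$, which need not be PL. Interpolation bounds the client gradients both in mean square and individually, and $\Delta$ arises by duality from these two constraints. For the rate, we observe that only the $L^1$ disagreement biases the average model. We bound it through the increments of a noise-free copy of the disagreement. For the converse, one-dimensional FedAvg preserves order, so a single vector can act as a barrier. We build losses around such a barrier, then add a second coordinate to make every local loss PL.

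## 4 CONCLUSION

Under interpolation, the largest condition number that FedAvg tolerates on a network has order $1/d_H^2$. In the regime of Corollary 3, we also determined its round complexity up to constants.

Several questions remain open. For an individual network, we locate the threshold only up to an absolute factor. We do not prove that the term $\kappa\tau$ or the noise terms are necessary. Our lower bounds concern constant step sizes, and the local PL constants of their instances are positive but not quantified.

## REFERENCES

[A] Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript under double-blind review.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *ICML*, 2024.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

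S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

L. Liang, X. Chen, G. Luo, and K. Yuan. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. arXiv:2506.04600, 2025.

S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *TMLR*, 2025.

J. Marcinkiewicz and A. Zygmund. Quelques inégalités pour les opérations linéaires. *Fundamenta Mathematicae*, 1939.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

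A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. *TMLR*, 2024.

A. H. Sayed. Adaptation, learning, and optimization over networks. *Foundations and Trends in Machine Learning*, 2014.

Y. Takezawa, A. Koloskova, and S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

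T. Wu, Z. Li, and Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654, 2024.

## A APPENDIX

### A.1 NOTATION

Put $h=\eta T$ and $q=hL$. A bar, or $\operatorname{avg}$, denotes the uniform average over clients. For a vector or matrix $X$ with rows $x_k$, let
$$\|X\|^2=\operatorname{avg}|x_k|^2,\qquad \|X\|_\pi=\sum_k\pi_k|x_k|.$$
Since $\pi_k\le\omega/N$, we have $|\pi^\top X|\le\|X\|_\pi\le\sqrt\omega\|X\|$. Every nonnegative $L$-smooth function $F$ satisfies
$$|\nabla F|^2\le2LF,\qquad \sqrt{2LF(x+e)}\le\sqrt{2LF(x)}+L|e|. \tag{1}$$
The letter $C$ denotes absolute constants that may change between lines.

### A.2 USEFUL LEMMAS

**Lemma 1.** *We have $d_H^2\le\Delta\le6d_H^2$ and $\Delta\le4$. Moreover, for all $w$,*
$$\Big|\sum_k\pi_k\nabla\Phi_k(w)-\nabla\Phi(w)\Big|\le(1-\delta)|\nabla\Phi(w)|.$$

*Proof:* Let $x=N\pi_k$. For $x\le2$, we have $f(x-1)=(\sqrt x+1)^2(\sqrt x-1)^2$, and the first factor lies in $[1,6]$. For $x>2$,
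$$f(x-1)=6(\sqrt x-1)^2-(2\sqrt x-3)^2=2(\sqrt x-1)^2+4\sqrt x-5.$$
This gives the first claim. Also, $\Delta\le2\operatorname{avg}|N\pi_k-1|\le4$.

Let $u=|\nabla\Phi(w)|$. If $u=0$, all losses and gradients vanish at $w$, so assume $u>0$. We use the standard error bound (Karimi et al., 2016). Along the gradient flow, $-\frac d{dt}\sqrt{2\Phi}\ge\sqrt\mu|\dot w|$, so $\Phi$ has a zero within distance $\sqrt{2\Phi(w)/\mu}\le u/\mu$ of $w$. Every $\nabla\Phi_k$ vanishes there.

Hence $t_k=|\nabla\Phi_k(w)|/(\kappa u)$ lies in $[0,1]$. By (1) and Assumption 2, $\operatorname{avg}t_k^2\le1/\kappa$. Since $2|x|t\le t^2+f(x)$ for $t\in[0,1]$, the left side of the claim is at most
$$\kappa u\operatorname{avg}\big(|N\pi_k-1|\,t_k\big)\le\tfrac12(1+\kappa\Delta)u.\qquad\square$$

**Lemma 2.** *Let $a_s=\|P^s-\Pi\|_{op}$ and $z=1+1/(2\tau)$. Then $a_s\le\sqrt\omega$, $\sum_sz^sa_s\le2\tau$ and $z^sa_s\le2\sqrt\omega$.*

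*Proof:* The matrix $P^s(I-\Pi)$ is a contraction on $L^2(\pi)$, which gives the first claim. Next, $a_{s+t}\le a_sa_t$, so $\sum_{s>j}a_s\le\tau a_j$. Writing $z^s=1+(z-1)\sum_{j<s}z^j$ gives
$$\sum_{s\le n}z^sa_s\le\tau+\frac12\sum_{j<n}z^ja_j,$$
and the second claim follows. Finally, $a_s\le\sqrt\omega\,a_j$ for $j\le s$. Multiplying by $z^j$ and summing over $j\le s$ gives $(z^{s+1}-1)a_s\le\sqrt\omega$, which proves the third. $\square$

**Lemma 3.** *If $X\in\mathbb R^{N\times d}$ and $\pi^\top X=0$, then $\|X\|_\pi\le1.3\,\Gamma\|(I-P)X\|$.*

*Proof:* We use Gaussian projection (Marcinkiewicz & Zygmund, 1939). Apply the definition of $\Gamma$ to $y=X\xi$, with $\xi$ standard Gaussian, and take expectations. We have $\mathbb E|y_k|\ge0.79|x_k|$ and $\mathbb E\|(I-P)y\|\le\|(I-P)X\|$. $\square$

**Lemma 4.** *Let $q\le\frac12$ and $q\sigma\le\frac12$. Let $x^t$ be the exact gradient descent iterates on $\Phi_k$ from $x$, and put $D_k(x)=\frac1T\sum_{t<T}\nabla\Phi_k(x^t)$. Then $D_k$ is $2L$-Lipschitz and $|D_k(x)-\nabla\Phi_k(x)|\le q|\nabla\Phi_k(x)|$. Moreover, $T$ stochastic steps from $x$ end at $x-h(D_k(x)+z+s)$, where*
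$$\mathbb Ez=0,\qquad \mathbb E|z|^2\le4\sigma^2L\Phi_k(x),\qquad \mathbb E|s|^2\le16q^2\sigma^2L\Phi_k(x).$$

*Proof:* One exact step expands distances and gradient norms by at most $1+\eta L$, and $(1+\eta L)^T\le2$. This gives the Lipschitz bound. It also gives $|x^t-x|\le2\eta t|\nabla\Phi_k(x)|$, and hence the second bound.

Let $w^t$ be the stochastic iterates and $\xi^t$ the gradient errors. By (1) for the sample losses, the conditional second moment of $\xi^t$ is at most $2\ell\Phi_k(w^t)/b$. Smoothness then gives $\mathbb E\Phi_k(w^{t+1})\le(1+\eta^2L\ell/b)\mathbb E\Phi_k(w^t)$. Therefore $\mathbb E\Phi_k(w^t)\le e^{q^2\sigma^2}\Phi_k(x)\le2\Phi_k(x)$.

By orthogonality, each partial sum of $z=\frac1T\sum_{t<T}\xi^t$ has second moment at most $m^2=4\sigma^2L\Phi_k(x)$. Subtracting the two recursions shows that $M=\max_{t\le T}(\mathbb E|w^t-x^t|^2)^{1/2}$ satisfies $M\le qM+hm$. Thus $s=\frac1T\sum_{t<T}(\nabla\Phi_k(w^t)-\nabla\Phi_k(x^t))$ satisfies $(\mathbb E|s|^2)^{1/2}\le LM\le2qm$. $\square$

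### A.3 PROOF OF THEOREMS 1 AND 2

As in [A], we argue by induction on the round. The weighted norms below follow the small-gain method of Nedić et al. (2017). With $c=1/300$, the step size condition gives
$$q\tau\le c,\qquad qB\le c\delta/\sqrt\kappa,\qquad q\omega^2\kappa\sigma^2/N\le c\delta. \tag{2}$$
In particular, $q\le c\delta$ and $q\sigma\le q\sigma\sqrt{\omega\tau}\le c$.

Let $W_s$ have rows $w_k^s$. Put $E_s=W_s-\Pi W_s$, $A=P-\Pi$ and $g_s=\sqrt{2L\Phi(\underline w^s)}$. Write $D(W)$ for the matrix with rows $D_k(w_k)$, and let $\mathsf D_s=D(W_s)$. Lemma 4 gives
$$E_{s+1}=A\big(E_s-h(\mathsf D_s+Z_s+S_s)\big),\qquad \underline w^{s+1}=\underline w^s-h\pi^\top(\mathsf D_s+Z_s+S_s). \tag{3}$$
Given the past, the rows of $Z_s$ are independent and centered.

Let $\rho=(1-\delta\mu h/2)^{-1/2}\le1+1/(2\tau)$. Fix $r$, and for any random sequence define
$$[X]=\max_{0\le s\le r}\rho^s(\mathbb E\|X_s\|^2)^{1/2},$$
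using $|\cdot|$ for scalars and for vectors in $\mathbb R^d$. The induction hypothesis is $[g]\le g_0$. If $X_0=0$ and $X_{s+1}=A(X_s+U_s)$, then Lemma 2 gives
$$[X]\le2\tau[U],\qquad\text{and}\qquad [X]\le2\sqrt{\omega\tau}\,[U]\ \text{ if the $U_s$ are martingale differences.} \tag{4}$$

**Step 1: A coarse bound.** Let $H=[g]+L[E]$. By Lemma 4 and (1),
$$[\mathsf D]\le2H,\qquad [Z]\le2\sigma H,\qquad [S]\le3q\sigma H.$$
Equations (3) and (4) give $L[E]\le q(4\tau+4\sigma\sqrt{\omega\tau}+6q\tau\sigma)H\le H/2$. Hence $H\le2g_0$. By (3), the increments $\underline w^{s+1}-\underline w^s$ have weighted norm at most $3\sqrt\omega\,h(1+\sigma)H$.

**Step 2: A noise-free copy.** Define
$$\tilde E_0=0,\qquad \tilde{\mathsf D}_s=D(\Pi W_s+\tilde E_s),\qquad \tilde E_{s+1}=A(\tilde E_s-h\tilde{\mathsf D}_s).$$
For $V=E-\tilde E$, (4) gives $[V]\le4q\tau[V]+2\tau h[S]+2\sqrt{\omega\tau}\,h[Z]$. Therefore
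$$[V]\le5h\sigma\sqrt{\omega\tau}\,H,\qquad [\tilde{\mathsf D}]\le2H+2L[V]\le3H.$$

**Step 3: Its increments.** Let $J_s=\tilde E_{s+1}-\tilde E_s$. Then $J_0=-hA\tilde{\mathsf D}_0$ and $J_{s+1}=A(J_s-h(\tilde{\mathsf D}_{s+1}-\tilde{\mathsf D}_s))$. Also,
$$\|\tilde{\mathsf D}_{s+1}-\tilde{\mathsf D}_s\|\le2L\big(\|J_s\|+|\underline w^{s+1}-\underline w^s|\big).$$
Using Lemma 2 for the initial term and (4) for the rest,
$$[J]\le6\sqrt\omega\,hH+4q\tau\big([J]+3\sqrt\omega\,h(1+\sigma)H\big).$$
Thus $[J]\le7\sqrt\omega\,h(1+\sigma)H$.

**Step 4: The drift.** Since $\pi^\top\tilde E_s=0$, we have $(I-P)\tilde E_s=-J_s-hA\tilde{\mathsf D}_s$. This sequence has weighted norm at most $10\sqrt\omega\,h(1+\sigma)H$. Lemma 3 now gives
$$\big[\,\|E\|_\pi\big]\le13\sqrt\omega\,\Gamma h(1+\sigma)H+\sqrt\omega\,[V]\le13hBH.$$
Let $v_s=\sum_k\pi_k\nabla\Phi_k(\underline w^s)$ and $\beta_s=\pi^\top(\mathsf D_s+S_s)-v_s$. By Lemma 4,
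$$|\beta_s|\le2L\|E_s\|_\pi+\sqrt\omega\,(qg_s+\|S_s\|).$$
Therefore $[\beta]\le29qBH\le58c\delta g_0/\sqrt\kappa$. For $\zeta_s=\pi^\top Z_s$, independence of the rows gives $[\zeta]^2\le\frac{\omega^2}N[Z]^2\le16\omega^2\sigma^2g_0^2/N$.

**Step 5: Descent.** Let $u=|\nabla\Phi(\underline w^r)|$. Lemma 1 gives $\langle\nabla\Phi(\underline w^r),v_r\rangle\ge\delta u^2$ and $|v_r|\le2u$. By smoothness,
$$\mathbb E\Phi(\underline w^{r+1})\le\mathbb E\Big[\Phi(\underline w^r)-h\delta u^2+hu|\beta_r|+\tfrac32hq\big(4u^2+|\beta_r|^2+|\zeta_r|^2\big)\Big].$$
Apply $u|\beta_r|\le\delta u^2/4+|\beta_r|^2/\delta$, then $6q\le\delta/4$, and then the PL inequality. This gives
$$\mathbb E\Phi(\underline w^{r+1})\le(1-h\delta\mu)\mathbb E\Phi(\underline w^r)+\frac{2h}\delta\mathbb E|\beta_r|^2+\frac32hq\,\mathbb E|\zeta_r|^2.$$
By Step 4, (2) and $g_0^2=2\kappa\mu\Phi(w^0)$, the last two terms sum to at most
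$$(4\cdot58^2c^2+48c)\,h\delta\mu\rho^{-2r}\Phi(w^0)\le\tfrac12h\delta\mu\rho^{-2r}\Phi(w^0).$$
Hence $\mathbb E\Phi(\underline w^{r+1})\le\rho^{-2(r+1)}\Phi(w^0)$, which closes the induction. The bound for the local models follows from (1) and $H\le2g_0$. This proves Theorem 2.

For Theorem 1, take $P=\Pi$. Then $\tau\le\sqrt\omega$ and $\Gamma\le2\sqrt\omega$, so $\Lambda\le4\omega^2\delta^{-1}(\sqrt\kappa(1+\sigma)+\kappa\sigma^2/N)$. $\square$

### A.4 PROOF OF THEOREMS 3 AND 4

#### A.4.1 Useful Lemmas to Prove Theorems 3 and 4

A *scalar family* with constants $(L_0,\mu_0)$ consists of $L_0$-smooth functions $\phi_k:\mathbb R\to\mathbb R$ and a point $x^*$ with the following properties.

- Each $\phi_k$ vanishes on $(-\infty,x^*]$ and is positive on $(x^*,\infty)$.
- Each $\phi_k$ is a positive multiple of $(x-x^*)^2$ just right of $x^*$, and is a strictly convex quadratic for large $x$.
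- The mean $\phi=\operatorname{avg}\phi_k$ satisfies $(\phi')^2\ge2\mu_0\phi$.

The first lemma builds such a family with prescribed upper bounds on its slopes.

**Lemma 5.** *Let $y\in[-1,\infty)^N$ have $0$ as a median, and let $\gamma\in[-1,1]^N$. Put*
$$\hat y_k=\min(y_k,1),\qquad e_k=|\hat y_k|+|\gamma_k|,\qquad m=\bar\gamma+\operatorname{avg}|\hat y_k|.$$
*Suppose $m>0$, and let $Q=1/m+\|e\|^2/m^2$. There is a scalar family with constants $(1,1/(CQ))$, with $x^*=-128$ and with piecewise linear derivatives, such that*
$$\phi_k'(x)\le V_k(x):=\gamma_k+|x-y_k|\quad\text{for all }x.$$
*Equality holds when $x\ge0$ and $y_k\le1$.*

*Proof:* Note that $m\le\bar e\le\|e\|$ and $e_k\le2$. Define
$$c_k(x)=\tfrac12(x+32e_k)_+,\qquad \nu(x)=\tfrac m{128}(x+128)_+,\qquad U_k=\max(c_k+\bar c,\nu),$$
and let $\phi_k(x)=\int_{-\infty}^x\min(V_k,U_k)$. The integrand is $1$-Lipschitz and piecewise linear. It vanishes for $x\le-128$, equals $\nu$ just right of $-128$, and eventually has slope $1$.

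*Positivity.* The integrand is negative only if $\gamma_k=-a<0$ and $|x-y_k|<a$. That interval contributes $-a^2$. On $[y_k-3a,y_k-a]$ we have $U_k\ge14e_k\ge V_k$, so this earlier interval contributes $2a^2$. Hence $\phi_k>0$ on $(-128,\infty)$.

For the PL inequality, integrating $\phi'\le2\bar c+\nu$ gives
$$\phi(x)\le\tfrac12\operatorname{avg}(x+32e_k)_+^2+64\nu(x)^2/m. \tag{5}$$
Let $\hat V_k=\gamma_k+|x-\hat y_k|$. Then $|x|-e_k\le\hat V_k\le|x|+e_k$, and $V_k\ge\hat V_k$ for $x\le1$. Since $0$ is a median of $\hat y$, we also have $\operatorname{avg}\hat V_k\ge\max(m,|x|-\bar e)$.

*Case $x\ge-8\bar e$.* Here $U_k\ge x+16e_k+16\bar e\ge\hat V_k$, which gives the equality claim. For $x\le1$, it follows that $\phi'\ge\operatorname{avg}\hat V_k$. For $x\ge1$, every client has $\phi_k'(x)\ge\hat V_k(1)$, and at least half have $\phi_k'(x)=\hat V_k(1)+x-1$. In both ranges, $\phi'\ge m$ and $|x|\le2\phi'+\bar e$. So (5) gives
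$$\phi\le C(x^2+\|e\|^2+m)\le CQ(\phi')^2.$$

*Case $x\le-8\bar e$.* Let $M=\max(\bar c,\nu)\le16\bar e$. At least three quarters of the clients have $e_k\le4\bar e$, and these have $\phi_k'\ge\min(4\bar e,M)$. A client with $\phi_k'<0$ has $|x|<e_k$, so $\phi_k'\ge-e_k\ge-c_k/15$. Therefore
$$\phi'\ge\tfrac34\min(4\bar e,M)-\min(\bar e,\bar c/15)\ge\tfrac12\min(4\bar e,M)\ge M/8.$$
The first term of (5) is at most $64\bar c$. If $\bar c>0$, then $x>-64$ and $\nu\ge m/2$. Thus $\phi\le192M^2/m\le CQ(\phi')^2$. $\square$

The next lemma makes each local loss PL while preserving prescribed trajectories.

**Lemma 6.** *Take a scalar family with constants $(L_0,\mu_0)$, and compact sets $K_k\subset(x^*,\infty)$ with $\phi_k'\ne0$ on $K_k$. For any $L>L_0$ and $0<\mu<\mu_0$, there is an instance such that*
$$\nabla\Phi_k(x,0)=(\phi_k'(x),0)\quad\text{for }x\in K_k,$$
*and $\Phi_k(x,0)=\phi_k(x)$ on any prescribed bounded interval.*

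*Proof:* Translate so that $x^*=0$. For large $R$, multiply the affine part of the final quadratic piece of $\phi_k$ by a smooth cutoff that falls from $1$ to $0$ on $[R,2R]$. This changes the constants by $\mathcal O(1/R)$. We may therefore assume that $\phi_k(x)=b_kx^2$ for large $x$.

Define $F_k(x,t)=t^2\phi_k(x/t)$ for $t>0$, and $F_k(x,t)=b_kx_+^2$ for $t\le0$. This function is positively homogeneous of degree two. Its gradient is locally Lipschitz away from the origin, hence globally Lipschitz.

Outside a cone $\{t>0,\ x_1\le x/t\le x_2\}$ with $x_1>0$, the function $F_k$ is piecewise a positive multiple of $x_+^2$. On the cone, $F_k\asymp x^2+t^2$, and Euler's identity gives $2F_k\le|(x,t)|\,|\nabla F_k|$. Hence each $F_k$ is PL. Scaling also gives $(\partial_x\bar F)^2\ge2\mu_0\bar F$, and $|\partial_x^2F_k|\le L_0$ almost everywhere.

Choose a smooth $\zeta_k$ that equals $1$ on $K_k$ and has compact support in $\{x>0:\phi_k'(x)\ne0\}$. Choose a smooth $\vartheta$ supported in $[-1,1]$ with $\vartheta(0)=0$ and $\vartheta'(0)=1$. Set
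$$\Psi_k(x,s)=F_k\big(x,\ 1+s-\varepsilon\zeta_k(x)\vartheta(s/\varepsilon)\big).$$
Then $\Psi_k(x,0)=\phi_k(x)$, and $\partial_s\Psi_k(x,0)=0$ on $K_k$.

The function $\Psi_k$ differs from $F_k(x,1+s)$ only on $\operatorname{supp}\zeta_k\times[-\varepsilon,\varepsilon]$. On that set, its value and $x$-derivative are within $\mathcal O(\varepsilon)$ of $\phi_k(x)$ and $\phi_k'(x)$, both of which are bounded away from zero. For small $\varepsilon$, each $\Psi_k$ is therefore PL, the mean is PL with constant $\mu_0-\mathcal O(\varepsilon)$, and $|\partial_x^2\Psi_k|\le L_0+\mathcal O(\varepsilon)$.

Fix such an $\varepsilon$ and put $\Phi_k(x,v)=\Psi_k(x,\varepsilon'v)$. For small $\varepsilon'>0$, the other Hessian entries are as small as we wish. Each $\Phi_k$ remains PL. The global PL constant is unchanged, since it used only the $x$-derivative. $\square$

Below we use that the range of $P-I$ is $\pi^\perp$.

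**Lemma 7.** *Suppose a scalar family has $\phi_k'(x)=g_k+c_k(x-x_0)$ near some $x_0>x^*$, where $c_k>0$, $g_k\ne0$ and $\pi^\top g=0$. Then the conclusion of Theorem 3(a) holds for all $L>L_0$ and $0<\mu<\mu_0$.*

*Proof:* Translate so that $x_0=0$. Choose $\varepsilon$ so that all the slopes are affine and nonzero on $[-\varepsilon,\varepsilon]$. For these affine slopes and small $h$, the $T$ local steps form an increasing map
$$x\mapsto x-(h+\mathcal O(h^2))(g_k+c_kx),$$
uniformly in $T$. Solve $(P-I)y=g$ and let $X^\pm=\pm\frac\varepsilon2\mathbf 1+hPy$. One round maps $X^\pm$ to $X^\pm\mp\frac{\varepsilon h}2Pc+\mathcal O(h^2)$.

For small $h$, the order interval $[X^-,X^+]$ is therefore invariant and contains $0$. All local iterates started from $0$ stay in $[-\varepsilon,\varepsilon]$. Apply Lemma 6 with $K_k=[-\varepsilon,\varepsilon]$. $\square$

We now treat arbitrary step sizes. Rescale the losses so that $L=2$. If $\eta\ge1$, the loss does not decrease on the instance $\Phi_k(w)=|w|^2$. So let $\eta<1$ and $T\ge2$, and define
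$$\beta=1+\frac1{(1+\eta)^T-1},\qquad \beta_+=\frac1{(1-\eta)^{-T}-1},\qquad G(z)=\begin{cases}\beta_+z,&z\ge0,\\ \beta z,&z<0.\end{cases}$$
Then $1\le\beta\le1+1/h$. By the AM–GM inequality, the derivative of $1/(x^T-1)$ lies in $[-1/(T(x-1)^2),0]$ for $x>1$. Integrating from $1+\eta$ to $1/(1-\eta)$ gives $1\le\beta-\beta_+\le1+1/T\le3/2$. Consequently,
$$|G(z)|\le\beta|z|,\qquad G(z)\ge\beta z-\tfrac32|z|,\qquad G(z)\ge\tfrac{\beta+\beta_+}2z-\tfrac34|z|. \tag{6}$$

**Lemma 8.** *Let $(y,\gamma)$ be as in Lemma 5, with $\gamma_k\le G((Py-y)_k)$ for all $k$. If $\kappa\ge CQ$, then FedAvg stalls on some instance. If also $\max_ky_k\le1$, the loss stays above $\Phi(w^0)/(2\kappa)$.*

*Proof:* Take the family of Lemma 5 and subtract $\frac{a_k}2(x+128)_+^2$ from $\phi_k$, where $a\in(0,\varepsilon)^N$. On $(-128,\infty)$ we have $\phi_k\asymp(x+128)^2$ and $\phi'\asymp x+128$. For small $\varepsilon$, the result is therefore a scalar family with nearly the same constants. It still satisfies $\phi_k'\le V_k$, and each local step is a strictly increasing map.

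*The barrier.* Along the slope $G(z)+|x-y_k|$, exactly $T$ steps take $y_k+z$ to $y_k$. Indeed, the displacement from $y_k$ after $t$ steps is
$$G(z)\big((1-\eta)^{t-T}-1\big)\ \text{ if }z\ge0,\qquad G(z)\big(1-(1+\eta)^{t-T}\big)\ \text{ if }z<0.$$
Take $z=(Py-y)_k$. By monotonicity, a client starting at or above $(Py)_k$ ends at or above $y_k$. Thus the region $\{W\ge Py\}$ is invariant.

Choose $w^0\in[\max y+2,\max y+3]$. All slopes are positive at $w^0$, so $W_1\le W_0$. By monotonicity, $W_r$ decreases to a fixed point $Py^*$, where $y^*\ge y$ is the vector of its local endpoints. In particular, $w_k^r\ge-1$ for all $r$ and $k$.

*Avoiding critical points.* For a starting point $x\ge-1$, the endpoint of $T$ local steps is Lipschitz in $x$. It increases with $a_k$ at rate at least $127\eta(1-\eta)^{T-1}$. Hence the fixed-point equations determine $a$ as a Lipschitz function of $y^*$, on the set of those $y^*$ that occur.

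The hyperplanes $\{(Py^*)_k=y_k^*\}$ are null sets, so their images under this function are null. For almost every $a$, every client therefore moves during a round at the fixed point. Local steps are injective, so none of that client's limiting local iterates is a critical point of $\phi_k$.

For almost every $a$, each $\phi_k$ also has only finitely many critical points in $(-128,\infty)$. Each iterate $w_k^{r,t}$ is strictly increasing in $w^0$, so all but countably many $w^0$ avoid these points. For such $a$ and $w^0$, let $K_k$ be the closure of the set of iterates of client $k$. Lemma 6 gives an instance with the same trajectory.

Finally, $\frac\mu2(x+128)^2\le\phi(x)\le\frac L2(x+128)^2$ for $x\ge-128$. If $\max y\le1$, then $w^0\le4$, so the loss ratio is at least $(127/132)^2/\kappa$. $\square$

#### A.4.2 Completing the Proof of Theorem 3

Let $t_k=\min(N\pi_k-1,1)$ and $g_k=\pi^\top t-t_k$. We have $f(N\pi_k-1)=2(N\pi_k-1)t_k-t_k^2$ and $t_k^2\le(N\pi_k-1)t_k$. Since $\bar g=\operatorname{avg}((N\pi_k-1)t_k)$, it follows that
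$$\pi^\top g=0,\qquad |g_k|\le2,\qquad \Delta/2\le\bar g\le\Delta,\qquad \|g\|^2\le\Delta^2+\Delta\le5\Delta. \tag{7}$$

**Part (a).** Perturb $g$ within $\pi^\perp$ so that all $g_k\ne0$, while $|g_k|\le3$, $\bar g\ge3\Delta/8$ and $\|g\|^2\le6\Delta$. Apply Lemma 5 with $y=0$ and $\gamma_k=g_k/4-\Delta/16$. Then $m\ge\Delta/32$ and $Q\le C/\Delta$. Near $x_0=\Delta/16$, we have $\phi_k'(x)=g_k/4+(x-x_0)$, so Lemma 7 applies.

**Part (b).** We first show that, for every $P$ with $N\ge10$,
$$\text{both conclusions of Lemma 8 hold whenever }\kappa\ge C\beta^2. \tag{8}$$
Let $y$ be the indicator of a uniformly random set of $n=\lfloor N/2\rfloor$ clients, and let $z=Py-y$. Since $|z_k|=\sum_ip_{k,i}\mathbf 1[y_i\ne y_k]$, some realization satisfies
$$\operatorname{avg}|z_k|\le\frac{2n(N-n)}{N(N-1)}\le\frac65\cdot\frac nN.$$
Replace $y$ by $-y$ if necessary so that $\bar z\ge0$, and put $\gamma_k=G(z_k)$. By (6), $\bar\gamma+\operatorname{avg}|y_k|\ge n/(10N)\ge1/30$. The pair $(y,\gamma)/\beta$ meets the hypotheses of Lemma 8 with $Q\le C\beta^2$. This proves (8), and settles (b) when $\beta<16/\sqrt\Delta$.

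Now let $\beta\ge16/\sqrt\Delta$, and take $g$ from (7). Solve $(P-I)y^0=g/(4\beta)$ with $0$ a median of $y^0$, and put $\gamma_k^0=G(g_k/(4\beta))$. By (6) and (7),
$$|\gamma_k^0|\le|g_k|/4\le\tfrac12,\qquad \operatorname{avg}\gamma_k^0\ge\frac\Delta8-\frac{3\sqrt{5\Delta}}{8\beta}\ge\frac\Delta{16}.$$
Let $y_k=\max(y_k^0,-1)$. Let $\gamma_k=\gamma_k^0$ if $y_k^0\ge-1$, and $\gamma_k=0$ otherwise. In the first case $(Py-y)_k\ge g_k/(4\beta)$, and in the second $(Py-y)_k\ge0$. Hence $\gamma_k\le G((Py-y)_k)$ for all $k$.

With $s=\operatorname{avg}|\hat y_k|$, at most a fraction $s$ of the clients were truncated. So $m\ge\Delta/16+s/2$ and $\|e\|^2\le2s+5\Delta/8\le10m$. Thus $Q\le C/\Delta$, and Lemma 8 applies.

**Part (c).** Let $N\ge3$ and $\pi\propto(\xi,1+t,1-t,1,\dots,1)$, with $t,\xi\in(0,1)$. Put $\alpha=N/t$. Choose a smooth $\psi$ supported in $[1,3]$, equal to $x-2$ near $2$, with $\alpha|\psi|<1/2$. Define
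$$\phi_1=\tfrac12x_+^2,\qquad \phi_2=\xi(\tfrac12x_+^2-\alpha\psi),\qquad \phi_3=\xi(\tfrac12x_+^2+\alpha\psi),\qquad \phi_k=\tfrac\xi2x_+^2\quad(k\ge4).$$
For $\xi$ small in terms of $N$ and $t$, this is a scalar family with constants $(1,1/N)$. At $x_0=2$ all slopes are nonzero, and their $\pi$-average is proportional to $2\xi N-2\xi t\alpha=0$. After rescaling, Lemma 7 applies with $\kappa=N+1$.

As $t,\xi\to0$, we have $\Delta\to1/(N-1)$. Thus $\kappa\Delta\to(N+1)/(N-1)$, which is below $1+\varepsilon$ for large $N$. $\square$

#### A.4.3 Completing the Proof of Theorem 4

Keep $L=2$ and $\eta<1$, and let $C_1$ be a sufficiently large absolute constant.

**Small steps.** Suppose $h\Gamma\sqrt\kappa<C_1$, and take $\Phi_k(w)=\frac\mu2|w|^2$. Since $\eta\mu\le1/2$,
$$\frac{\Phi(\underline w^r)}{\Phi(w^0)}=(1-\eta\mu)^{2Tr}\ge\exp\Big(-\frac{8C_1r}{\kappa^{3/2}\Gamma}\Big),$$
which gives the bound.

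**Large steps.** Suppose $h\Gamma\sqrt\kappa\ge C_1$, so that $\beta\le1+\Gamma\sqrt\kappa/C_1$. We show that the loss stays above $\Phi(w^0)/(2\kappa)$ on some instance. If $\Gamma\le5$, this follows from (8).

Otherwise, let $y$ attain the maximum in the definition of $\Gamma$, shifted so that $0$ is a median. Let $z=Py-y$ and $s=\operatorname{avg}|y_k|$, and choose the sign of $y$ so that $\bar z\ge0$. Since $N\Delta<1$, we have $\pi_k\le2/N$ for all $k$. Therefore
$$(\Gamma-1)\|z\|=\sum_k\pi_k|y_k-\pi^\top y|\le2\sum_k\pi_k|y_k|\le4s,$$
and so $\|z\|\le5s/\Gamma\le s$.

Put $\gamma_k=G(z_k)$, and rescale $(y,\gamma)$ so that $\max_k(|y_k|+|\gamma_k|)=1$. By (6),
$$m\ge s/4,\qquad \|e\|\le(\sqrt N+5\beta/\Gamma)\,s,\qquad 1\le\sqrt N\|e\|.$$
Hence $Q\le C(N+\beta^2/\Gamma^2)\le C(N+\kappa/C_1^2)$. Lemma 8 applies once $C_1$ and $\kappa/N$ exceed absolute constants.

For the last statement of the theorem, split at $h\sqrt\kappa=C_1$ instead, and use only the quadratic instance and (8). $\square$
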